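# SHARP THRESHOLDS FOR CLUSTERING AND CORESETS FROM NOISY DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An arbitrary dataset $P\subset\mathbb R^d$ is observed after Gaussian noise of known variance has been added to every coordinate. We ask how many points $P$ must have before any algorithm, regardless of running time, can recover a coreset or a good center set for it. We assume only that the noise per coordinate is at most a constant times the optimal average clustering radius.

For $k$-MEDIAN with fixed $k$ we find the exact approximation threshold. It is $\sqrt2$ for $k\ge2$ and $2/\sqrt3$ for $k=1$. Every larger ratio is attainable from $\mathrm{poly}(d)$ points. Every smaller ratio above 1 takes $\exp(\Theta(d^{1/3}))$ points, and so does a coreset with any fixed error below 1.

For $(k,z)$-CLUSTERING at small fixed error we prove a dichotomy in $z$. The logarithm of the required number of points is $\min\{k,d\}^{1/3}$ if $z$ is an even integer and $d^{1/3}$ otherwise, up to a factor $O(\log^2 2k)$ and an additive $O(\log d)$. Both results extend to Laplace noise, with logarithmic losses in the exponent.

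## 1 INTRODUCTION

In $(k,z)$-CLUSTERING one seeks a set $C$ of $k$ centers minimizing $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm{dist}(p,C)^z$. The cases $z=1$ and $z=2$ are $k$-MEDIAN and $k$-MEANS. A coreset is a weighted set that approximates this cost for all $C$ (Har-Peled & Mazumdar, 2004).

The manuscript *Coresets for Clustering with Noisy Data*, cited as [CND], considers the situation where only a noisy copy $\widehat P$ of $P$ is available. It argues that the usual coreset error is too demanding there, and proposes an approximation-ratio measure based on the quality of the resulting centers. Its refined bounds concern $k$-MEANS on balanced, well-separated data, and it asks what remains true without these assumptions. Huang et al. (2025) replace them with cost stability and the absence of outliers.

Both papers use $\widehat P$ as a proxy for $P$. Their assumption-free bounds are informative when the whole noise vector is shorter than the average clustering radius, that is, for relative noise $\sigma\lesssim d^{-1/2}$ per coordinate. This leaves the underlying question open. *What can be learned about the clustering of $P$ by any method, and are good centers really easier to obtain than coresets?*

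**Our contributions.** We answer this question for known noise, without separation, stability or boundedness assumptions. The lower bounds apply to all algorithms, and the upper bounds are information-theoretic.

1. For fixed $k$ and constant Gaussian noise, $k$-MEDIAN has a sharp approximation threshold. The number of points needed jumps from $\mathrm{poly}(d)$ to $\exp(\Theta(d^{1/3}))$ at ratio $\sqrt2$, or at $2/\sqrt3$ if $k=1$. For $k\ge2$ and $1\le z<2$ the threshold is $2^{1-z/2}$. Every nontrivial coreset for these problems is on the exponential side (Theorem 3.1).
2. At any constant noise level, coresets of arbitrarily small fixed error can be recovered from enough points. For fixed $k$ and small error, polynomially many points in $d$ suffice exactly when $z$ is an even integer. For even $z$, the exponential dependence is on $\min\{k,d\}^{1/3}$ instead (Theorem 3.2).
3. For fixed $k$, small fixed error, Gaussian noise and $z$ not even, we determine the dependence on the noise level. Polynomially many points suffice exactly when $\sigma=O((\log^3d/d)^{1/4})$ (Theorem 3.3).

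## 2 MODEL

**Coreset for $(k,z)$-CLUSTERING.** Fix $z\ge1$. Datasets are multisets of $n$ points in $\mathbb R^d$, and center sets have at most $k$ points. We write $\mathsf{OPT}=\min_C\mathrm{cost}(P,C)$ and call $C$ *$\alpha$-approximate* if $\mathrm{cost}(P,C)\le\alpha\,\mathsf{OPT}$. As in [CND], an *$\varepsilon$-coreset* is a nonnegatively weighted set $S\subset\mathbb R^d$ with $\mathrm{cost}(S,C)\in(1\pm\varepsilon)\,\mathrm{cost}(P,C)$ for all $C$.

**Noise model.** We observe $\widehat p=p+\xi_p$ for each $p\in P$. All coordinates of all $\xi_p$ are independent with a known law $D$. This is the setting of noise model II in [CND].

**Definition 2.1 (Regular noise)** *The law $D$ is $\sigma$-regular if $\xi\sim D$ has mean zero, $\mathbb E|\xi|^j\le j!\,\sigma^j$ for all $j\ge1$, and $|\mathbb Ee^{i\omega\xi}|\ge e^{-\sigma^2\omega^2}$ for all real $\omega$.*

The Gaussian law $N(0,\sigma^2)$ and the Laplace law of scale $\sigma$ are both $\sigma$-regular.

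**Sample complexity.** Relative guarantees require comparing the noise with $\mathsf{OPT}$. We choose units in which $\mathsf{OPT}\ge n$. Thus $\sigma$ bounds the ratio of the noise to the average radius $(\mathsf{OPT}/n)^{1/z}$.

**Definition 2.2 (Number of points needed)** *Let $n_{\rm cor}(\varepsilon)$ be the least $n_1>k$ with the following property. For every $n\ge n_1$, some algorithm reads $\widehat P$ and outputs an $\varepsilon$-coreset of $P$ with probability at least $0.8$, for every $n$-point $P$ with $\mathsf{OPT}\ge n$. Define $n_{\rm apx}(\alpha)$ in the same way for outputting an $\alpha$-approximate center set.*

Clearly $n_{\rm apx}(\frac{1+\varepsilon}{1-\varepsilon})\le n_{\rm cor}(\varepsilon)$.

The quantity $n_{\rm apx}$ captures the approximation-ratio measure of [CND]. A set with approximation-ratio error $\varepsilon$ yields a $(1+\varepsilon)$-approximate center set (their Claim 2.3). Conversely, tight symmetric clusters around the points of $C$ form a set whose only optimal solution is $C$.

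## 3 THEORETICAL RESULTS

**Main result.**

**Theorem 3.1 (Approximation threshold)** *Fix $k\ge2$ and $1\le z<2$, and put $\alpha^\star=2^{1-z/2}$. Alternatively, let $k=z=1$ and put $\alpha^\star=2/\sqrt3$. Let $D=N(0,\sigma^2)$ with fixed $\sigma>0$. As $d\to\infty$:*

1. *$n_{\rm apx}(\alpha)\le d^{O(1)}$ for every fixed $\alpha>\alpha^\star$.*
2. *$n_{\rm apx}(\alpha)=\exp(\Theta(d^{1/3}))$ for every fixed $\alpha\in(1,\alpha^\star)$.*
3. *$n_{\rm cor}(\varepsilon)=\exp(\Theta(d^{1/3}))$ for every fixed $\varepsilon\in(0,1)$.*

*The lower bounds also hold for Laplace noise. The upper bounds hold for all $\sigma$-regular noise, with $d^{1/3}\log^{2/3}d$ in place of $d^{1/3}$.*

This is an exponential separation between the two measures of [CND]. With polynomially many points, no algorithm for $k$-MEDIAN can guarantee a fixed coreset error below 1, which is the error of the empty set. The best approximation-ratio error, as an infimum, is $\sqrt2-1$ for $k\ge2$.

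**All powers and all $k$.** Put $d_*=\min\{k,d\}$ if $z$ is an even integer, and $d_*=d$ otherwise. Let $n^\star$ denote either $n_{\rm cor}(\varepsilon)$ or $n_{\rm apx}(1+\varepsilon)$.

**Theorem 3.2 (Dichotomy in $z$)** *For every $z\ge1$ there is $\varepsilon_z>0$ such that the following holds. Fix $\varepsilon\in(0,\varepsilon_z]$ and $\sigma>0$, and let $D=N(0,\sigma^2)$. Whenever $d_*$ exceeds a constant,*
$$\exp\big(\Omega(d_*^{1/3})\big)\le n^\star\le(2d)^{O(1)}\exp\big(O(d_*^{1/3}\log^22k)\big).$$
*The constants depend only on $z,\sigma,\varepsilon$. The lower bound also holds for Laplace noise. The upper bound holds for all $k,d$ and every fixed $\varepsilon\in(0,1)$. It holds for all $\sigma$-regular noise after the last exponent is multiplied by $\log2d$.*

**Theorem 3.3 (Dependence on the noise level)** *Fix $k$, a power $z$ that is not an even integer, and $\varepsilon\in(0,\varepsilon_z]$. Let $D=N(0,\sigma^2)$ and $E=d^{1/3}\sigma^{4/3}+\sigma^2$. Uniformly in $d\ge2$ and $\sigma>0$,*
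$$d^{-O(1)}e^{\Omega(E)}\le n^\star\le d^{O(1)}e^{O(E)}.$$

**Proof overview.** Noise reveals low-dimensional projections of the data but hides the lengths of the high-dimensional remainders.

For an orthogonal projection $\Pi$, put
$$\mathrm{dist}_\Pi(x,C)=\min_{c\in C}\|\Pi(x-c)\|,\qquad \mathrm{cost}^\Pi(P,C)=\sum_{p\in P}\mathrm{dist}_\Pi(p,C)^z.$$
Call $\Pi$ *adapted* to $C$ if its range contains all differences of centers. In that case, for any $c\in C$,
$$\mathrm{dist}(x,C)^2=\mathrm{dist}_\Pi(x,C)^2+\|(I-\Pi)(x-c)\|^2.\tag{1}$$

Let $s=\sigma$ for Gaussian noise. For other regular noise let $s=\Theta(\sigma\sqrt{\log2d})$ be given by Lemma B.3. Put
$$\lambda=\frac{s\log(2k/\varepsilon)}{\varepsilon^3},\qquad\Gamma=m^{1/3}\lambda^{4/3}+\lambda^2+\frac{\log 2k}{\varepsilon^2}\log\frac{2km(1+s)}{\varepsilon}.$$

**Proposition 3.4 (Estimating projected costs)** *Let $D$ be $\sigma$-regular, $\varepsilon\in(0,\frac12)$, $1\le m\le d$, and $n\ge(2d)^Ke^{K\Gamma}$ for a constant $K=K(z)$. There are estimates computed from $\widehat P$ such that, for every $P$, with probability at least $0.8$,*
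$$\big|\widehat{\mathrm{cost}}^\Pi(C)-\mathrm{cost}^\Pi(P,C)\big|\le\varepsilon\,\big(n+\mathrm{cost}(P,C)\big)\tag{2}$$
*for all $C$ and all adapted $\Pi$ of rank at most $m$. If $z$ is even and $m\ge\min\{k,d\}$, this also holds for $\Pi=I$.*

Taking $m=d_*$ gives coresets. Even powers are special because the $z$-th power of the distance is then a polynomial in the hidden term of (1).

With constant $m$ we can only optimize projected costs, which loses a factor $2^{1-z/2}$. For a single median it is better to optimize a *different* power, namely $4/3$. The reason is the following inequality.

**Lemma 3.5 (The four-thirds inequality)** *Let $f(v)=v/\|v\|^{2/3}$, with $f(0)=0$. For all vectors $v$ and $w\ne0$, and all $r\ge0$,*
$$\sqrt{\|v\|^2+r^2}-\tfrac2{\sqrt3}\sqrt{\|v-w\|^2+r^2}\le\frac{\langle f(v),w\rangle}{\|w\|^{1/3}}.$$

The map $f$ is proportional to the gradient of $\|v\|^{4/3}$. Hence the right side sums to zero at the $4/3$-power center, whatever the hidden lengths $r$ are.

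For the lower bounds, we perturb two laws for the squared hidden length so that many of their moments agree. The perturbation barely changes any clustering cost, but it makes the noisy versions indistinguishable. Appendices B and C give the full proofs.

## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

At a constant noise level, the accuracy attainable from noisy data depends on the number of points and on whether $z$ is even. For $k$-MEDIAN, good centers are exponentially easier to recover than coresets, down to an exact ratio.

We make no claim about running time, and we assume that the noise law is known. We do not treat the model of [CND] in which only a fraction of the points is perturbed. The behavior at $\alpha=\alpha^\star$ remains open. So do the exact thresholds for non-even $z>2$, and for $k=1$ with $1<z<2$.

## REFERENCES

- [CND] *Coresets for clustering with noisy data.* Manuscript.
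- C. Brunet and S. Loustau. The algorithm of noisy k-means. arXiv:1308.3314, 2013.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
- A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. Preprint, 2017.
- S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.
- L. Huang, Z. Li, N. Vishnoi, R. Yang, and H. Zhao. Coresets for clustering under stochastic noise. arXiv:2510.23438, 2025.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
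- S. Loustau. Anisotropic oracle inequalities in noisy quantization. arXiv:1305.0630, 2013.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.
- C. Sohler and D. Woodruff. Strong coresets for k-median and subspace approximation: goodbye dimension. *FOCS*, 2018.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

## A ADDITIONAL RELATED WORK

**Clustering with noise.** Loustau (2013) and Brunet & Loustau (2013) apply deconvolution to $k$-MEANS. They work in fixed dimension, with smoothness assumptions on an underlying density. Our datasets are arbitrary and our concern is the growth in $d$ and $k$.

**Sources of the techniques.** The exponent $1/3$ appears in noisy population recovery (Polyanskiy et al., 2017; De et al., 2017), and our sparse hard instances adapt that setting. Polynomial approximation, sample splitting and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai & Low (2011). The former also found that even powers are exceptional, for estimating $L_r$ norms.

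The square nodes in Lemma C.1 follow Špalek (2008). Choosing a subspace at which a potential stops changing is an idea of Sohler & Woodruff (2018). Lou et al. (2024) use signed kernels to convert Laplace noise into Gaussian noise, and Lemma B.3 is a variant of this.

## B MISSING DETAILS IN SECTION 3: UPPER BOUNDS

Throughout, $\gamma,\gamma_1,\gamma_2$ are independent standard Gaussian vectors. In Sections B.1–B.3, constants depend only on $z$.

We allow randomized estimators, since averaging over their randomness preserves the mean and any uniform bound. We use two standard facts.

* **Splitting.** If $y\sim N(x,\tau^2I)$, then $y_1=y+\tau\gamma$ and $y_2=y-\tau\gamma$ are independent with law $N(x,2\tau^2I)$.
* **Hermite estimators.** For a real polynomial $Z$, put $\widetilde Z(y)=\mathbb EZ(y+i\sqrt2\tau\gamma)$. Then $\mathbb E\widetilde Z(y_1)=Z(x)$ and, with $\zeta=\tau(\gamma_1+i\gamma_2)$,
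$$\mathbb E\widetilde Z(y_1)^2=\sum_{a\in\mathbb Z_{\ge0}^m}\frac{(2\tau^2)^{|a|}(\partial^aZ(x))^2}{a!}=\mathbb E|Z(x+\zeta)|^2.\tag{3}$$

### B.1 DETECTING A UNION OF BALLS

**Lemma B.1** *Let $C\subset\mathbb R^m$ be a center set, $\tau>0$, $\varepsilon,\delta\in(0,\frac12)$, and $J_0=\varepsilon^{-2}\log(2k/\delta)$. There is a function $g$ with*
$$\log\|g\|_\infty\le O\big(m^{1/3}(\tau J_0)^{4/3}+(\tau J_0)^2+J_0\log2k\big)$$
*such that, for all $x$,*
$$\mathbf 1[\mathrm{dist}(x,C)\le1]-\delta\le\mathbb Eg(x+\tau\gamma)\le\mathbf 1[\mathrm{dist}(x,C)\le1+\varepsilon]+\delta.$$
*If $\tau(\sqrt m+\sqrt{2\log(1/\delta)})\le\varepsilon/2$, one can take $\|g\|_\infty\le1$.*

**Proof:** For the last sentence, use $g(y)=\mathbf 1[\mathrm{dist}(y,C)\le1+\varepsilon/2]$ and Gaussian concentration. For the general case, put $\delta'=\delta/(5k)$.

*Step 1: soft Voronoi cells.* Let $h^{-2}=32\varepsilon^{-2}\log(1/\delta')$. Let $\pi_c(x)$ be the probability that $x+h\gamma$ lies in the Voronoi cell of $c$, so that $\sum_c\pi_c=1$. If $c_*$ is the center nearest to $x$, this event implies
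$$\|x-c\|^2-\|x-c_*\|^2\le2h\langle\gamma,c-c_*\rangle.$$
Since $\|c-c_*\|\le\|x-c\|+\|x-c_*\|$, the Gaussian tail bound gives
$$\pi_c(x)\le\delta'\quad\text{whenever }\|x-c\|\ge\mathrm{dist}(x,C)+\varepsilon/2.\tag{4}$$

Fix $c$ and translate it to the origin. Let $\Pi_0$ project onto the span of $C$. The function $\pi_c$ is entire, depends only on $\Pi_0x$, and satisfies $|\pi_c(v)|\le e^{\|\mathrm{Im}\,v\|^2/2h^2}$. By Cauchy's estimate, its homogeneous part of degree $j$ has modulus at most $e^{8/h^2}(\|\Pi_0v\|/4)^j$.

Let $q$ be its Taylor polynomial of degree $\ell=\lceil\log_2(e^{8/h^2}/\delta')\rceil=O(J_0)$. Then
$$|q-\pi_c|\le\delta'\ \text{ on }\|x\|\le2,\qquad|q(v)|\le(2+2\|\Pi_0v\|)^\ell\ \text{ on }\mathbb C^m.\tag{5}$$

*Step 2: a radial cutoff.* Let $N\ge4$ be an integer. For $r=N\sin\theta\in[0,N]$ put $\varphi(r)=\sin^2(N\theta)/r^2$. This is a polynomial in $r^2$ of degree $N-1$, and $0\le\varphi\le\min\{1,r^{-2}\}$.

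We have $\sin(N\theta)/r=\frac1N\sum_{j=0}^{N-1}\cos((N-1-2j)\theta)$, and $N\theta\le2\pi/3$ for $r\le2$. Hence $\varphi$ decreases on $[0,2]$, with slope bounded away from zero on $[1,\frac32]$ uniformly in $N$. Also $\varphi(\frac32)\ge0.4$.

Put $\beta=\varphi(1+3\varepsilon/4)$ and $J=\lceil K_1J_0\rceil\ge\ell$, and define
$$u(r^2)=\Pr[\mathrm{Bin}(J,\varphi(r))\ge\beta J].$$
This is a polynomial of degree at most $T:=JN$, with values in $[0,1]$ on $[0,N^2]$. For large $K_1$, Chernoff bounds give:

* $u(r^2)\ge1-\delta'$ for $r\le1+\varepsilon/2$;
* $u(r^2)\le\delta'$ for $1+\varepsilon\le r\le2$;
* $u(r^2)\le\delta'(4r)^{-\ell}$ for $2\le r\le N$.

The last bound uses that the binary relative entropy of $0.4$ with respect to $r^{-2}$ is $\Omega(\log4r)$.

Put $Z(x)=q(x)u(\|x\|^2)$ and $\psi(x)=u(\|x\|^2)\mathbf 1[\|x\|\le2]$. By (5),
$$|Z-\pi_c\psi|\le\delta'\quad\text{on }\|x\|\le N.$$

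*Step 3: the second moment.* Choose $N$ as the least integer with $N\ge4+\log k$ and
$$N^2\ge K_2\tau^2(\sqrt{mT}+T),\tag{6}$$
where $K_2\ge1$ is fixed in Step 4. Then $T=O(m^{1/3}(\tau J)^{4/3}+(\tau J)^2+J\log2k)$.

Let $\|x\|\le N$, and put
$$t=\sum_j(x_j+\zeta_j)^2=\|x\|^2+2\sum_jx_j\zeta_j+\sum_j\zeta_j^2.$$
The $\zeta_j^2$ are independent, sub-exponential and *centered*. Therefore
$$\|t\|_{L^{4T}}\le N^2+O\big(N\tau\sqrt T+\tau^2(\sqrt{mT}+T)\big)=O(N^2).$$

Bernstein's growth bound for polynomials gives $|u(t)|\le(3+4|t|/N^2)^T$, so $\|u(t)\|_{L^4}\le e^{O(T)}$. By (5) and (6), $\|q(x+\zeta)\|_{L^4}\le O(N\sqrt k)^\ell\le e^{O(T)}$. Now (3) yields $\mathbb E\widetilde Z(y_1)^2\le e^{K_3T}$, where $K_3$ does not depend on $K_2$.

Clip $\widetilde Z(y_1)$ to $[-M,M]$, where $M=e^{K_3T}/\delta'$. For $\|x\|\le N$, this changes its mean by at most $\delta'$.

*Step 4: filtering distant points.* Multiply the clipped estimator by the independent factor
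$$\chi=\mathbf 1\big[\|y_2\|^2\le2\tau^2m+N^2/2\big].$$
Note that $\log(M/\delta')=O(T)$. By (6) with large $K_2$, Gaussian and chi-squared tail bounds give
$$\big|\|y_2\|^2-2\tau^2m-\|x\|^2\big|\le\max\{N,\|x\|\}^2/4$$
except with probability $\delta'/M$. On this event, $\chi=1$ if $\|x\|\le2$, and $\chi=0$ if $\|x\|\ge N$. For $2<\|x\|\le N$, the clipped estimator already has mean at most $2\delta'$ in absolute value. So for every $x$, the product has mean within $3\delta'$ of $\pi_c(x)\psi(x)$.

Sum these estimators over $c\in C$. The sum is bounded by $kM=e^{O(T)}$, and its mean is within $3k\delta'$ of $\sum_c\pi_c(x)\psi(x-c)\in[0,1]$. This quantity is at most $\delta'$ if $\mathrm{dist}(x,C)>1+\varepsilon$. By (4), it is at least $1-(k+1)\delta'$ if $\mathrm{dist}(x,C)\le1$. $\square$

### B.2 ESTIMATING A CLIPPED COST

Put $L=(2d(1+s)\Gamma/\varepsilon)^{K_0}$ for a large constant $K_0$. Then $\log L=O(\Gamma+\log2d)$.

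**Lemma B.2** *Let $\Pi$ be any projection of rank at most $m$. Alternatively, let $\Pi=I$, with $z$ even and $m\ge\min\{k,d\}$. For every center set $C$ there is $g$ with $\log\|g\|_\infty\le O(\Gamma+\log2d)$ such that, for all $x$,*
$$|\mathbb Eg(x+s\gamma)-F(x)|\le O(\varepsilon)(1+F(x)),\qquad F(x)=\min\{\mathrm{dist}_\Pi(x,C),L\}^z.$$

**Proof:** *Rank at most $m$.* For $r\in[\varepsilon,L]$, apply Lemma B.1 in the range of $\Pi$, rescaled by $1/r$, with $\tau=s/r$ and $\delta=\varepsilon(1+r)^{-z-1}$. Call the resulting function $g_r$.

At every scale $\tau J_0=O(\lambda)$. The last sentence of Lemma B.1 applies once $r\ge(2m(1+s)/\varepsilon)^{O(1)}$. Hence $\log\|g_r\|_\infty\le O(\Gamma)$ for all $r$.

Take $g=\int_\varepsilon^Lzr^{z-1}(1-g_r)\,dr$. Its mean lies between $(1+\varepsilon)^{-z}F(x)-O(\varepsilon)$ and $F(x)+O(\varepsilon)$.

*Even $z$.* Let $\Pi_0$ project onto the span of the differences of centers. Use (1) to write $\mathrm{dist}(x,C)^2=a^2+b^2$, where $a=\mathrm{dist}_{\Pi_0}(x,C)$. Then
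$$\mathrm{dist}(x,C)^z=\sum_j\binom{z/2}ja^{2j}b^{z-2j}.$$

Split the observation into $y_1,y_2$. For $j\ge1$, estimate $a^{2j}$ from $\Pi_0y_1$ by the first case, with power $2j$ and clipping level $2L$. Estimate the polynomial $b^{z-2j}$ without bias from $(I-\Pi_0)y_1$. The two estimates are independent.

When $\mathrm{dist}(x,C)\le2L$, the sum of products has bias $O(\varepsilon)(1+\mathrm{dist}(x,C)^z)$. By (3), its second moment is at most some $B=e^{O(\Gamma)}L^{O(1)}$, and we may assume $B\ge L^z$. Clip the sum at $B/\varepsilon$, which adds bias at most $\varepsilon$. Output the clipped value if $\mathrm{dist}(y_2,C)\le L$, and output $L^z$ otherwise.

By the choice of $L$, we have $\Pr[\|y_2-x\|\ge\varepsilon L]\le\varepsilon^2/B$. This proves the claim when $|\mathrm{dist}(x,C)-L|\ge\varepsilon L$. In the remaining case both branches have mean $(1\pm O(\varepsilon))L^z$. $\square$

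**Lemma B.3** *For $\sigma$-regular $D$, there are $s=\Theta(\sigma\sqrt{\log2d})$ with $s\ge\sigma$ and a real function $\kappa$ such that $\kappa*D=N(0,s^2)$ and $\|\kappa\|_1\le1+1/d$.*

**Proof:** Scale so that $\sigma=1$, and let $\widehat D$ be the characteristic function. On the complex disc $|\omega|\le1/3$ we have $|\widehat D-1|\le1/2$. Thus $1/\widehat D=\sum_ja_j(i\omega)^j$ near zero, with real coefficients, $a_0=1$ and $|a_j|\le2\cdot3^j$.

Let $J=\lceil16\log2d\rceil$ and $s=K_4\sqrt J$. Let $R$ be the remainder of $1/\widehat D$ after degree $J$. For real $\omega$ and an absolute constant $K_5$,
$$|R(\omega)|+|R'(\omega)|\le(K_5|\omega|)^Je^{2\omega^2}.$$
For $|\omega|\le1/6$ this follows from the series. Otherwise it follows from regularity and $|\widehat D'|\le1$.

Define $\kappa$ by its Fourier transform $e^{-s^2\omega^2/2}/\widehat D(\omega)$. With $\phi_s$ the $N(0,s^2)$ density and $\mathrm{He}_j$ the Hermite polynomials,
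$$\kappa(t)=\phi_s(t)\big(1+U(t/s)\big)+\kappa_R(t),\qquad U=\sum_{j=1}^Ja_js^{-j}\mathrm{He}_j.$$

We have $|\mathrm{He}_j(t)|\le(|t|+\sqrt j)^j$. For large $K_4$ this gives $|U|\le1$ on $[-\sqrt J,\sqrt J]$. Also $\mathbb EU(\gamma)=0$ and $\mathbb EU(\gamma)^2\le1$. By Cauchy–Schwarz, the first term of $\kappa$ has $L^1$ norm at most $1+2\sqrt2e^{-J/4}$.

Finally, for large $K_4$,
$$\|\kappa_R\|_1\le\|\widehat\kappa_R\|_2+\|\widehat\kappa_R'\|_2\le O(\sqrt s)(K_5\sqrt J/s)^J\le e^{-J}.\qquad\square$$

Replace $g$ by $y\mapsto\int g(y+t)\prod_j\kappa(t_j)\,dt$. This increases $\|g\|_\infty$ by a factor of at most $e$. Hence Lemma B.2 also holds with the regular noise $\xi$ in place of $s\gamma$.

### B.3 PROOF OF PROPOSITION 3.4

Fix an $\varepsilon$-net, in operator norm, of the projections of rank at most $m$. In the even case, add $I$ to it. Given $(\Pi,C)$, let $\Pi'$ be the nearest net element.

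Discard the centers farther than $3nL$ from all noisy points, and round the others to the grid $(\varepsilon/\sqrt d)\mathbb Z^d$. Call the result $C'$. Let $g_{\Pi',C'}$ be given by Lemma B.2, or let it be the constant $L^z$ if $C'$ is empty. Define
$$\widehat{\mathrm{cost}}^\Pi(C)=\sum_{p\in P}\Big[g_{\Pi',C'}(\widehat p)+\big(\mathrm{dist}_\Pi(\widehat p,C)^z-L^z\big)_+\Big].$$

Each of the following events has probability at least $0.9$.

* We have $\sum_p\|\xi_p\|^{z+1}\le\varepsilon^{z+2}nL$. This follows from Markov's inequality and the choice of $L$. It implies $\|\xi_p\|\le nL$ for all $p$.
* For every net element $\Pi'$ and every set $C'$ of at most $k$ grid points within $5nL$ of $P$, the sum $\sum_pg_{\Pi',C'}(\widehat p)$ is within $\varepsilon n$ of its mean. There are $\exp(O(kd^2\log(ndL/\varepsilon)))$ such pairs, so this follows from Hoeffding's inequality and the bound on $n$.

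Assume both events. Fix $p$, and put $r=\mathrm{dist}(p,C)$ and $a=\mathrm{dist}_\Pi(p,C)\le r$. We claim that
$$\big|\min\{\mathrm{dist}_{\Pi'}(p,C'),L\}^z-\min\{a,L\}^z\big|=O(\varepsilon)(1+r^z).\tag{7}$$
If $r>2nL$, both terms are at most $L^z\le\varepsilon r^z$.

Otherwise the center nearest to $p$ was kept, so $\mathrm{dist}_{\Pi'}(p,C')\le a+\varepsilon(1+r)$. By (1), every $c\in C$ satisfies $\|p-c\|\le\|\Pi(p-c)\|+r$. Hence $\|\Pi'(p-c)\|\ge a-2\varepsilon r$, and (7) follows. By Lemma B.2, the first part of the estimate equals $\sum_p\min\{a,L\}^z$ up to $O(\varepsilon)(n+\mathrm{cost}(P,C))$.

Now compare the second summand with $(a^z-L^z)_+$. If $\|\xi_p\|\le\varepsilon L$, both vanish unless $a\ge L/2$, and then they differ by $O(\varepsilon)a^z$. If $\|\xi_p\|>\varepsilon L$, they differ by at most
$$O(\varepsilon)a^z+O\big((\|\xi_p\|/\varepsilon)^z\big)\le O(\varepsilon)a^z+O\Big(\frac{\|\xi_p\|^{z+1}}{\varepsilon^{z+1}L}\Big).$$
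Sum over $p$ and divide $\varepsilon$ by a constant to obtain (2). $\square$

### B.4 CORESETS

Take $m=d_*$ and $\Pi=I$. Output any $n$-point set $Q$ that satisfies (2) in place of $P$ for all $C$. On the good event such a set exists, since $P$ is one. Then
$$|\mathrm{cost}(Q,C)-\mathrm{cost}(P,C)|\le\varepsilon\big(2n+\mathrm{cost}(P,C)+\mathrm{cost}(Q,C)\big).$$
Since $\mathrm{cost}(P,C)\ge n$, the set $Q$ is an $O(\varepsilon)$-coreset. It can be compressed to $\mathrm{poly}(k/\varepsilon)$ points by a noise-free construction (Cohen-Addad et al., 2021).

Substituting the value of $\Gamma$ gives all upper bounds in Theorems 3.1–3.3 except Theorem 3.1(1). For that item we use constant $m$ and $\varepsilon$. Then $\Gamma=O(\log d)$ for all regular noise, so polynomially many points suffice for (2).

### B.5 THE RATIO $2^{1-z/2}$

Let $1\le z\le2$, $k\ge1$, $T=\lceil1/\varepsilon\rceil$ and $m=(T+1)k$. Let $F_t(C)$ be the maximum of $\mathrm{cost}^\Pi(P,C)$ over adapted $\Pi$ of rank at most $tk$. It is nondecreasing in $t$ and at most $\mathrm{cost}(P,C)$.

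Define $\widehat F_t$ in the same way from the estimates, truncated below at zero. Output a set $C$ that minimizes $\frac1T\sum_{t=1}^T\widehat F_{t+1}(C)$ to within $\varepsilon n$.

Let $C^\star$ be optimal, and fix $t\le T$. Take a projection attaining $F_t(C^\star)$. Enlarge its range by at most $k$ dimensions to get $\Pi$ adapted to $C\cup C^\star$. In (1) write
$$\mathrm{dist}(p,C)^2=a^2+b^2,\qquad\mathrm{dist}(p,C^\star)^2=a_\star^2+b^2,$$
with the same $b$. Since $z\le2$,
$$\mathrm{dist}(p,C)^z\le a^z+b^z\le a^z-a_\star^z+2^{1-z/2}\,\mathrm{dist}(p,C^\star)^z.$$
Summing over $p$ gives
$$\mathrm{cost}(P,C)\le2^{1-z/2}\,\mathsf{OPT}+F_{t+1}(C)-F_t(C^\star).$$

Average over $t$. By (2) and the choice of $C$, we may replace $F_{t+1}(C)$ by $F_{t+1}(C^\star)$ in the average, with error $O(\varepsilon)(\mathsf{OPT}+\mathrm{cost}(P,C))$. The remaining average telescopes to at most $\mathsf{OPT}/T$. So $C$ is $(2^{1-z/2}+O(\varepsilon))$-approximate. $\square$

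### B.6 THE RATIO $2/\sqrt3$

**Proof of Lemma 3.5:** The case $v=0$ is clear. By homogeneity, assume $\|v\|=1$. Put $x=\|w\|$ and $\theta=\langle v,w\rangle/x$. The left side is convex in $\theta$, and the right side is $x^{2/3}\theta$. So it suffices to check $\theta=\pm1$.

For $\theta=1$, the left side is at most $\sqrt{1+r^2}-\sqrt{(1-x)^2+r^2}\le\min\{x,1\}\le x^{2/3}$.

For $\theta=-1$, the AM–GM and Cauchy–Schwarz inequalities give
$$\sqrt{1+r^2}+x^{2/3}\le\sqrt{1+r^2}+\sqrt{\frac{x^2+2x}3}\le\frac2{\sqrt3}\sqrt{(1+x)^2+r^2}.\qquad\square$$

Now let $k=z=1$, let $c^\star$ be an optimal center, and put $R=\mathsf{OPT}/n\ge1$. Write $\mathbb E_P$ for the average over $P$. If the range of $\Pi$ contains $c^\star-c$, then Lemma 3.5 with $v=\Pi(p-c)$ gives
$$\mathbb E_P\|p-c\|\le\tfrac2{\sqrt3}R+\|c-c^\star\|^{2/3}\,\big\|\mathbb E_Pf(\Pi(p-c))\big\|.\tag{8}$$
We also use the standard bound $\|f(v)-f(v')\|\le2\|v-v'\|^{1/3}$.

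*The algorithm.* Find a 2-approximate center by Section B.5, using the same estimates, and translate it to the origin. Then $\mathbb E_P\|p\|\le2R$ and $\|c^\star\|\le3R$.

Among the $n$-point sets $Q$ that satisfy (2) in place of $P$ for all ranks up to $m$, choose one that minimizes $\mathbb E_Q\|q\|$ to within 1. Thus $\mathbb E_Q\|q\|\le3R$.

Let $\Phi_t$ be the maximum of $\mathbb E_Q\|\Pi q\|$ over projections of rank at most $t$, attained at $\Pi_t$. Choose $t<m$ minimizing $\Phi_{t+1}-\Phi_t$. This difference is at most $3R/m$. Output the minimizer $c$ of $\mathbb E_Q\|\Pi_tq-c\|^{4/3}$.

*Analysis on $Q$.* The point $c$ lies in the range of $\Pi_t$, and $\mathbb E_Qf(\Pi_tq-c)=0$. Comparing with $f(-c)$ gives $\|c\|^{1/3}\le2(3R)^{1/3}$, so $\|c\|\le24R$.

Let $\Pi$ project onto the span of $c^\star$ and the range of $\Pi_t$. By Cauchy–Schwarz,
$$\mathbb E_Q\|\Pi q-\Pi_tq\|=\mathbb E_Q\sqrt{\|\Pi q\|^2-\|\Pi_tq\|^2}\le\sqrt{6R\cdot3R/m}.$$
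Hence $\|\mathbb E_Qf(\Pi(q-c))\|=O(R^{1/3}m^{-1/6})$.

*Transfer to $P$.* Let $\mu$ and $\mu'$ be the laws of $\Pi(p-c)/R$ and $\Pi(q-c)/R$, viewed in $\mathbb R^m$. Their first moments are at most 27. By the rank-one case of (2), their expectations of $|\langle\theta,x\rangle-u|$ differ by $O(\varepsilon)(1+|u|)$ for all unit vectors $\theta$ and all real $u$.

We claim that $\|\mathbb E_\mu f-\mathbb E_{\mu'}f\|\le\omega_m(\varepsilon)$ for a function $\omega_m$ that tends to zero as $\varepsilon\to0$. Otherwise, take a sequence of counterexamples with $\varepsilon\to0$. By tightness, pass to weak limits.

The limits agree on the bounded continuous functions $|\langle\theta,x\rangle-u|-|\langle\theta,x\rangle|$. Differentiating in $u$ shows that all their one-dimensional marginals agree, so the limits are equal. Since $f$ is continuous and uniformly integrable along the sequence, this is a contradiction.

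By (8), the center $c$ is $(2/\sqrt3+O(m^{-1/6}+\omega_m(\varepsilon)))$-approximate. Choose $m$ large and then $\varepsilon$ small. This completes Theorem 3.1(1). $\square$

## C MISSING DETAILS IN SECTION 3: LOWER BOUNDS

For a distribution $\mu$, write $\mathrm{cost}(\mu,C)=\mathbb E_\mu\mathrm{dist}(x,C)^z$. Put $A=\lceil z/2\rceil+1$.

### C.1 HIDING THE LENGTH OF A VECTOR

**Lemma C.1 (Matching moments cheaply)** *Let $\rho_0,\rho_1$ be finitely supported laws on $\mathbb Z_{\ge0}$ with equal moments of all orders below $A$. For every $\delta>0$ there is an integer $B$ with the following property. For every $N\ge1$, there are laws $\tilde\rho_0,\tilde\rho_1$ on $\{0,\dots,BN^2\}$ with equal moments up to order $N$ and*
$$\sum_w(1+w)^{z/2}|\tilde\rho_i(w)-\rho_i(w)|\le\delta\qquad(i=0,1).$$

**Proof:** Take $B$ much larger than all support points. Put $\nu=\rho_0-\rho_1$ and
$$R(t)=\sum_w\frac{\nu(w)}{t-w}=O(|t|^{-A-1}),\qquad V(t)=\prod_{j=1}^N\Big(1-\frac t{Bj^2}\Big).$$
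Let $\tilde\nu(w)$ be the residue of $R/V$ at $w$. For $0\le j\le N$ we have $t^jR/V=O(|t|^{-2})$. Hence $\sum_ww^j\tilde\nu(w)=0$.

On the support of $\nu$ we have $\tilde\nu=\nu/V=(1+O(1/B))\nu$, uniformly in $N$. At $w=Bj^2$,
$$|wV'(w)|=\frac{(N-j)!\,(N+j)!}{2\,(N!)^2}\ge\frac12,$$
so $|\tilde\nu(w)|\le2w|R(w)|=O(w^{-A})$. Since $A-z/2\ge1$, it follows that
$$\sum_w(1+w)^{z/2}|\tilde\nu(w)-\nu(w)|=O(1/B).$$

The positive and negative parts of $\tilde\nu-\nu$ have equal mass. Add them to $\rho_0$ and $\rho_1$ respectively, and normalize. The difference of the resulting laws is proportional to $\tilde\nu$. $\square$

We use two kinds of random vectors $U_w\in\mathbb R^m$ with $\|U_w\|^2=w$. A *sparse shell* is uniform among the vectors in $\{0,\pm1\}^m$ with $w$ nonzero entries. A *spherical shell* is uniform on the sphere of radius $\sqrt w$. Both are symmetric with covariance $(w/m)I$. Write $U_\rho$ when $w\sim\rho$.

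**Lemma C.2 (Indistinguishability)** *Fix $a,B>0$. Let $\tilde\rho_0,\tilde\rho_1$ be laws on $\{0,\dots,BN^2\}$ with equal moments up to order $N$. Then $aU_{\tilde\rho_0}+\xi$ and $aU_{\tilde\rho_1}+\xi$ are within total variation distance $2^{-N}$ in each of these cases:*

* *the shells are sparse, $D$ is Gaussian or Laplace, and $N\le c_0m^{1/3}$, where $c_0=c_0(a,B,D)>0$;*
* *the shells are spherical, $D=N(0,\sigma^2)$, and $N\le c_0(m^{1/3}\sigma^{4/3}+\sigma^2)$, where $c_0=c_0(a,B)>0$.*

**Proof:** Let $W=BN^2$, and let $\mathcal L_w$ be the likelihood ratio of $aU_w+\xi$ against $\xi$. We show that
$$\mathbb E\,\mathcal L_w\mathcal L_{w'}=\sum_jb_j(w)b_j(w'),$$
where $b_j$ is a polynomial of degree $j$ and $b_j(w)^2\le4^{-j}$ for $j>N$ and integers $0\le w\le W$.

Given this, the terms with $j\le N$ cancel between the two mixtures. Their likelihood ratios are then at squared $L^2$ distance at most $4\sum_{j>N}4^{-j}$, which proves the lemma.

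*Sparse shells.* Let $\ell$ be the likelihood ratio of $\pm a+\xi_1$, with a random sign, against $\xi_1$. Then $\chi=\mathbb E(\ell-1)^2$ is finite. Using falling factorials, we have the orthogonal expansion
$$\mathcal L_w(y)=\sum_{S\subseteq[m]}\frac{(w)_{|S|}}{(m)_{|S|}}\prod_{j\in S}(\ell(y_j)-1).$$
Therefore
$$b_j(w)^2=\binom mj\chi^j\frac{(w)_j^2}{(m)_j^2}\le\Big(\frac{e\chi W^2}{jm}\Big)^j.$$

*Spherical shells.* With $U'$ an independent copy,
$$\mathbb E\,\mathcal L_w\mathcal L_{w'}=\mathbb Ee^{a^2\langle U_w,U'_{w'}\rangle/\sigma^2}=\sum_j\frac{(a^4ww'/2\sigma^4)^j}{j!\;m(m+2)\cdots(m+2j-2)}.$$
Therefore $b_j(w)^2\le\big(e^2a^4W^2/(2\sigma^4j\max\{m,j\})\big)^j$.

In both cases, the condition on $N$ makes the base of the power at most $1/4$ for $j>N$. $\square$

### C.2 FROM DISTRIBUTIONS TO DATASETS

**Lemma C.3** *Let $k_0\le k$. Let $\mu_0,\mu_1$ be supported on a ball of radius $\Lambda\ge2$ about the origin, in a subspace of dimension $m'$. Suppose that their optimal $k_0$-center costs are at least 4, and that their noisy versions are within total variation distance $\tau$. Let $n$ be an integer with $K(k+(k_0m'\Lambda)^K)\le n\le1/(10\tau)$.*

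1. *If no set of $k_0$ centers is $\alpha'$-approximate for both laws, and $\alpha<\alpha'$, then $n_{\rm apx}(\alpha)>n$.*
2. *If $k_0=1$, $\varepsilon<\varepsilon'<1$, and $(1+\varepsilon')\,\mathrm{cost}(\mu_0,\{0\})<(1-\varepsilon')\,\mathrm{cost}(\mu_1,\{0\})$, then $n_{\rm cor}(\varepsilon)>n$.*

*Here $K$ depends only on $z$ and the accuracy parameters.*

**Proof:** Let $P$ consist of $n-(k-k_0)\ge n/2$ independent samples from $\mu_i$, together with $k-k_0$ fixed points. Place the fixed points extremely far from the ball and from each other.

By Hoeffding's inequality and a net, the following holds with probability $0.99$. For all sets of $k_0$ centers in the ball, the average cost of the sample is within a small additive constant of its expectation.

Every $\alpha$-approximate solution spends a separate center on each far point, and these centers serve no sample point. Projecting the other centers onto the ball does not increase the cost of the sample. In particular, $\mathsf{OPT}\ge n$.

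In case 1, the projected centers are $\alpha'$-approximate for $\mu_i$, and so they identify $i$. In case 2, evaluating the coreset on the origin together with the far points identifies $i$.

A successful algorithm would thus identify $i$ with probability at least $0.79$ under both hypotheses. But the two laws of $\widehat P$ are within total variation distance $n\tau\le0.1$, a contradiction. $\square$

**How the lemmas are combined.** In each construction below, $\mu_0$ is a mixture of translates of $U_{\rho_0}$ and $U_{\rho_1}$, possibly with an atom or with independent extra coordinates. The law $\mu_1$ is obtained by exchanging $\rho_0$ and $\rho_1$. We will check that the optimal costs are bounded below and that condition 1 or 2 holds, with constants independent of $m$. This is enough, for the following reason.

Replace $\rho_i$ by $\tilde\rho_i$ from Lemma C.1. A maximal coupling moves the points by $O(\delta^{1/z})$ in $L^z$. So $\mathrm{cost}(\mu_i,C)^{1/z}$ changes by $O(\delta^{1/z})$ for every $C$. For a small constant $\delta$, the gap survives with an arbitrarily small loss.

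Dilate by a constant $a$ to make the optimal costs at least 4, and take $N$ as large as Lemma C.2 allows. Then $\Lambda=O(N)$ and $\tau=2^{-N}$. The sample complexities exceed $k$ by definition. So Lemma C.3 gives the lower bound $\Omega(2^N)$, unless $2^N\le(2k_0m'N)^{O(1)}$.

With sparse shells, $N=\Theta(m^{1/3})$ and $k_0,m'=O(m)$. The exception is then impossible for large $m$, and we obtain $\exp(\Omega(m^{1/3}))$.

With spherical shells and $m=d-1$, we have $N=\lfloor\Theta(E)\rfloor$. The exception, or $N=0$, then forces $2^N\le d^{O(1)}$, in which case the lower bound of Theorem 3.3 is trivial.

### C.3 ONE CENTER

Let $k_0=1$ and $m=d-1$. Let $e$ be the basis vector orthogonal to the shells. Let $\mu_0$ be the equal mixture of $-e+U_{\rho_0}$ and $e+U_{\rho_1}$.

By symmetry and convexity, projecting a center onto the axis $\mathbb Re$ does not increase its cost. The costs of $te$ under $\mu_0$ and $\mu_1$ are $F(t)$ and $F(-t)$, where
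$$F(t)=\tfrac12\mathbb E_{\rho_0}\big((1+t)^2+w\big)^{z/2}+\tfrac12\mathbb E_{\rho_1}\big((1-t)^2+w\big)^{z/2}.$$
The function $F$ is convex, positive and independent of $d$. So every center has ratio at least $F(0)/\min F$ on one of the two laws.

*Non-even $z$.* Let $\rho_0$ and $\rho_1$ be $\mathrm{Bin}(A,\frac12)$ conditioned on being even and odd, respectively. Then
$$\rho_0(w)-\rho_1(w)=2^{1-A}(-1)^w\binom Aw,\tag{9}$$
so their moments of order below $A$ agree.

The derivative $F'(0)$ is a nonzero multiple of the $A$-th finite difference of $(1+w)^{z/2-1}$. Since $z/2-1$ is not a nonnegative integer, the $A$-th derivative of this function never vanishes. Hence $F'(0)\ne0$ and $F(0)>\min F$. This proves the lower bounds of Theorems 3.2 and 3.3 for non-even $z$.

*The geometric median.* For $z=1$, let $\rho_1$ be the point mass at 8. Let $\rho_0$ put mass $8/b$ at a large integer $b$ and the rest at 0. The means agree. As $b\to\infty$, we have $F(0)\to2$ and $F(-1)\to\sqrt3$. This proves the lower bound of Theorem 3.1(2) for $k=1$.

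### C.4 POWERS BELOW TWO

Let $z<2$ and $m=d-1$. Let $\rho_1$ be the point mass at 1, and let $\rho_0$ put mass $1/b$ at $b$ and the rest at 0. The means agree, but $\mathbb E\|U_{\rho_0}\|^z=b^{z/2-1}$ tends to zero as $b\to\infty$.

*Coresets.* Let $k_0=1$, and let $\mu_i$ be the law of $U_{\rho_i}$. The origin is optimal for both laws, with costs $b^{z/2-1}$ and 1. For any $\varepsilon'<1$, a large constant $b$ gives condition 2. This proves the lower bound of Theorem 3.1(3).

*Two centers.* Let $k_0=2$ and let $\beta$ be small. Let $\mu_0$ put mass $1-2\beta$ at the origin, and mass $\beta$ on each of $-e+U_{\rho_0}$ and $e+U_{\rho_1}$.

Since $b$ is chosen after $\beta$, we may compute with $U_{\rho_0}=0$, at an arbitrarily small loss. The centers $\{0,-e\}$ then show that the optimal cost is at most $2^{z/2}\beta$. By reflection, the same holds for $\mu_1$.

Consider any $C=\{c_1,c_2\}$. The distance from $e+U_1$ to $C$ is at least the distance from $U_1$ to $\mathrm{span}\{e,c_1,c_2\}$. The latter is at most 1 and has mean square at least $1-3/m$. So the nontrivial shell always contributes at least $\beta(1-3/m)$.

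Put $\beta'=(2\beta/(1-2\beta))^{1/z}$. If no center is within $\beta'$ of the origin, both costs are at least $2\beta$. Otherwise assume $\|c_1\|\le\beta'$ and, by reflection, $\langle c_2,e\rangle\ge0$. Then $\mathrm{dist}(-e,C)\ge1-\beta'$, so
$$\mathrm{cost}(\mu_0,C)\ge\beta\big((1-\beta')^z+1-3/m\big).$$
The resulting ratio tends to $2^{1-z/2}$ as $\beta\to0$ and $m\to\infty$. This completes Theorem 3.1.

### C.5 EVEN POWERS

Let $m=\lfloor(\min\{k,d\}-1)/2\rfloor$ and $k_0=2m$. Use sparse shells and the laws in (9), which both have mean $A/2$.

For a large constant $H$, put $X_i=(U_{\rho_i},\sqrt HY)$. Here $Y$ is independent and uniform on the unit sphere in $m$ further coordinates. Put $R_0=2\sqrt{H+A}$. Let $\mu_0$ be the equal mixture of $-2R_0e+X_0$ and $2R_0e+X_1$, where $e$ is one more coordinate direction. Define the concave increasing functions
$$g_i(a)=1-\mathbb E_{\rho_i}(1-a)^w,\qquad a\in[0,1].$$

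**Claim C.4** *Suppose $|C|\le2m$ and $2am$ of the centers lie within $R_0$ of the origin. Then, as $m\to\infty$,*
$$\mathrm{cost}(X_i,C)\ge H^{z/2}+\tfrac z2H^{z/2-1}\big(A/2-g_i(a)-o(1)\big).$$
*For $a>0$, the origin together with $2am-1$ signed basis vectors attains this bound, up to $O(1/H)+o(1)$ inside the parentheses.*

**Proof:** Centers beyond $R_0$ are at distance at least $\|X_i\|$ from $X_i$. For each of the $2m$ signed basis vectors $v$ in the shell coordinates, put
$$y_v=\max_c\big(2\langle v,c\rangle-\|c\|^2\big)_+\in[0,1],$$
where $c$ ranges over the near centers. Empty maxima are zero.

If a center $c$ has $j$ positive terms, their sum is at most $2\sqrt j\|c\|-j\|c\|^2\le1$. So the average of the $y_v$ is at most $a$.

Fix $\eta>0$. With probability $1-o(1)$, every near center $c$ has the following two properties.

* $\sqrt H|\langle Y,c\rangle|\le\eta$. This follows from concentration on the sphere and a union bound.
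* The support of $U_{\rho_i}$ contains at most one coordinate $j$ with $|c_j|>\eta$. For each center, this fails with probability $O(A^2(R_0/\eta)^4/m^2)$.

On this event,
$$\mathrm{dist}(X_i,C)^2\ge H+w-\max_vy_v-2(A+1)\eta,$$
where $v$ ranges over the $w$ summands of $U_w$.

These summands are within total variation distance $o(1)$ of independent uniform choices. Also $\max_v y_v\le1-\prod_v(1-y_v)$. Hence $\mathbb E\max_vy_v\le g_i(a)+o(1)$. Apply the tangent-line bound for the convex function $t^{z/2}$ at $H$, and let $\eta\to0$.

For the stated centers, the squared distance is $H+w-1$ if some summand is a center, and $H+w$ otherwise. Taylor's formula at $H$ gives the second assertion. $\square$

Any set of $2m$ centers places fractions $a$ and $a'$ of them near the two translates, with $a+a'\le1$. Put $G(a)=g_0(a)+g_1(1-a)$. By concavity and monotonicity,
$$\min\{g_0(a)+g_1(a'),\ g_1(a)+g_0(a')\}\le G(\tfrac12).$$

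By (9), $g_0(a)-g_1(a)=-2^{1-A}a^A$. Hence $G'(\frac12)\ne0$, and $\Delta=\max G-G(\frac12)$ is a positive constant depending only on $z$.

Choose $H$ large in terms of $z$, and then let $m$ be large. By Claim C.4, every center set exceeds the optimum by at least $\frac z8H^{z/2-1}\Delta$ on one of $\mu_0,\mu_1$. The optimal costs are $\Theta(H^{z/2})$. So condition 1 holds with some $\alpha'>1$ that depends only on $z$. This proves the lower bound of Theorem 3.2 for even $z$. $\square$
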